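\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\tcbset{statementbox/.style={colback=white!95!gray,colframe=black,boxrule=0.5pt,sharp corners}}
\tcolorboxenvironment{theorem}{statementbox}
\tcolorboxenvironment{prop}{statementbox}
\tcolorboxenvironment{lemma}{statementbox}
\tcolorboxenvironment{definition}{statementbox}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fC}{\mathfrak{C}}
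\newcommand{\fD}{\mathfrak{D}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bbV}{\mathbb{V}}
\newcommand{\NS}{\operatorname{NS}}

\title{A short proof of the optimal convergence rates\\
for the MUON, the Adam, and related optimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep neural networks are mostly trained with variants of gradient descent that use momentum,
adaptive learning rates, or both. In 2026 Beretti, Dereich, Do, and Jentzen determined the exact
local convergence rates of five optimizers in terms of the condition number $\chi$ of the Hessian
at a minimizer. Gradient descent and RMSprop have the rate $(\chi-1)/(\chi+1)$, while momentum,
Adam, and MUON have the rate $(\sqrt\chi-1)/(\sqrt\chi+1)$. Their proof treats three families of
optimizers separately. We give a short, self-contained proof of the full theorem which uses only
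one inequality that all five optimizers satisfy. The upper bounds follow from a single induction.
The accelerated lower bounds follow from a $2\times2$ determinant, formed from two runs that differ
only in the first learning rate. In particular, the bias correction of Adam needs no separate
argument.
\end{abstract}

\tableofcontents

\section{Introduction}

The training of deep neural networks relies on gradient descent (GD) and its modifications, among
them the momentum optimizer \cite{Polyak}, root mean square propagation (RMSprop) \cite{Hinton},
adaptive moment estimation (Adam) \cite{KingmaBa}, and momentum orthogonalized by Newton--Schulz
(MUON) \cite{Jordan}. Beretti, Dereich, Do, and Jentzen \cite[Theorem~1.2]{BDDJ} found the exact
speed at which each of these five methods approaches a nondegenerate local minimizer. The purpose
of this article is to give a simpler proof of their theorem.

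Subsection~\ref{sub:rate} recalls their notion of a convergence rate. Subsection~\ref{sub:main}
states the theorem and explains where the proof becomes simpler. We write $\N=\{1,2,\dots\}$ and
$\N_0=\N\cup\{0\}$, and $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a
matrix.

\subsection{Definition: Rate of convergence}\label{sub:rate}

An \emph{optimizer on} $\R^\fD$ is a sequence $\Phi=(\Phi_n)_{n\in\N}$ of functions
$\Phi_n\colon(\R^\fD)^n\to\R^\fD$, which turn the gradients seen so far into the next update. The
following is \cite[Definition~1.1]{BDDJ}, with a name given to the property in its item~(ii).

\begin{definition}[Rate of convergence]\label{def:rate}
Let $\fD\in\N$, $\chi\in(1,\infty)$, and let $\Phi$ be an optimizer on $\R^\fD$. A number
$\rho\in(0,\infty)$ is \emph{$\chi$-admissible} for $\Phi$ if it has the following property.
Whenever $r>0$, $\cL\in C^2(\R^\fD,\R)$, and $\vartheta\in\R^\fD$ are such that
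$\nabla\cL(\vartheta)=0$ and all eigenvalues of the Hessian of $\cL$ at $\vartheta$ lie in
$[r,r\chi]$, there are $\fC,\Gamma,\delta\in(0,\infty)$ such that all sequences
$\gamma\colon\N\to(\Gamma-\delta,\Gamma+\delta)$ and $\Theta\colon\N_0\to\R^\fD$ with
$\|\Theta_0-\vartheta\|<\delta$ and
\begin{equation}\label{eq:run}
\forall\,n\in\N\colon\quad
\Theta_n=\Theta_{n-1}-\gamma_n\Phi_n\bigl(\nabla\cL(\Theta_0),\dots,\nabla\cL(\Theta_{n-1})\bigr)
\end{equation}
satisfy
\begin{equation}\label{eq:decay}
\forall\,n\in\N_0\colon\quad\|\Theta_n-\vartheta\|\le\fC\rho^n\|\Theta_0-\vartheta\|.
\end{equation}
The optimizer $\Phi$ \emph{converges with $\chi$-rate} $\varrho\in[0,1)$ if every $\rho>\varrho$
is $\chi$-admissible and no $\rho\in(0,\varrho)$ is.
\end{definition}

\subsection{Main result: Optimal convergence rates of five optimizers}\label{sub:main}

The optimizers in the next statement are recalled in Definition~\ref{def:optimizers} below.

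\begin{theorem}[{\cite[Theorem~1.2]{BDDJ}}]\label{thm:main}
Let $N\in\N$ and $d,\fd\in\N^N$ be such that $\fD=\sum_{i=1}^Nd_i\fd_i\ge2$. Let
$\chi\in(1,\infty)$, $\varepsilon\in(0,\infty)$, $\beta\in(0,1)$, and
$\alpha=\bigl(\frac{\sqrt\chi-1}{\sqrt\chi+1}\bigr)^2$. Then, on $\R^\fD$,
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item the GD optimizer converges with $\chi$-rate $\frac{\chi-1}{\chi+1}$,
\item the $\alpha$-momentum GD optimizer converges with $\chi$-rate
$\frac{\sqrt\chi-1}{\sqrt\chi+1}$,
\item the $\beta$-$\varepsilon$-RMSprop optimizer converges with $\chi$-rate
$\frac{\chi-1}{\chi+1}$,
\item the $\alpha$-$\beta$-$\varepsilon$-Adam optimizer converges with $\chi$-rate
$\frac{\sqrt\chi-1}{\sqrt\chi+1}$, and
\item every $\alpha$-$d$-$\fd$-MUON type optimizer converges with $\chi$-rate
$\frac{\sqrt\chi-1}{\sqrt\chi+1}$.
\end{enumerate}
\end{theorem}

All five items follow from Lemma~\ref{lem:type} and Propositions~\ref{prop:upper}
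and~\ref{prop:lower}; see Subsection~\ref{sub:sharp}. Besides calculus and the diagonalization of
symmetric matrices, the proof uses one textbook fact: the powers of a square matrix with spectral
radius less than $1$ tend to zero \cite[Theorem~5.6.12]{HJ}. Compared with \cite{BDDJ}, there are
three simplifications.

First, \cite{BDDJ} proves three upper bounds (Theorems~2.5, 3.3, and~4.2 there) and three lower
bounds (Lemmas~2.9, 3.5, and~4.4 there). We isolate one inequality, \eqref{eq:type}, which says
that for small gradients the update is close to a scalar multiple of the momentum. Once it has been
checked, second moments and Newton--Schulz iterations never appear again, and the nonlinear
dynamics are analyzed once for each bound.

Second, the lower bound for Adam no longer needs its own argument. The bias correction makes the
linearized recursion time dependent, and one has to exclude that the solution with zero initial
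momentum decays exceptionally fast. In \cite[Lemma~4.4]{BDDJ} this is done by selecting an extreme
eigenvalue of the Hessian and propagating a signed ratio inequality, which uses the precise form of
the bias correction and the value of $\alpha$. We instead change the first learning rate, as
Definition~\ref{def:rate} permits, and obtain a second, independent solution. Each later step
multiplies the area spanned by the two solutions by exactly $\alpha$, whatever the step size. Hence
they cannot both decay at a rate below $\sqrt\alpha$.

Third, in the upper bound the bias correction only contributes a convergent product to the constant
$\fC$. This removes the separate initial phase in the proof of \cite[Theorem~4.2]{BDDJ}.

\subsection{Literature review}

The closest earlier work is \cite{BDDJ}, which contains Theorem~\ref{thm:main} and the only
previous proof of it that we know. For a fixed learning rate, the upper bounds in items~(i)
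and~(ii) go back to Polyak \cite[Theorem~9]{Polyak}, and we use his parameters and his eigenvalue
computation. Those in items~(iii) and~(iv) go back to Dereich, Jentzen, and Riekert \cite{DJR}, who
view RMSprop and Adam as GD and momentum with convergent effective learning rates. Bock and
Wei{\ss} \cite{BW} treated the bias correction as a geometrically decaying perturbation, in a local
analysis without sharp rates. Passing to a norm adapted to the linear part is the classical way to
prove stability by linearization (cf.\ \cite[Lemma~5.6.10]{HJ}), and it is also the way taken in
\cite{BDDJ,DJR}.

It is known that the regularized Newton--Schulz map is a multiple of the identity to first order at
zero; see \cite[Lemma~2.7]{BDDJ}, Li and Tan \cite[Appendix~B.4]{LiTan}, and, with a quadratic
remainder as below, Wu, Mansouri, and Zhu \cite[Lemma~1]{WMZ}. Jawanpuria, Garai, and Mishra
\cite[Proposition~2]{JGM} use this fact to find the local rate of MUON without momentum on
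quadratic problems.

In the lower bound we keep two steps from \cite{BDDJ}. One is the passage to a scalar linear
recursion by letting the initial value tend to the minimizer. The other is the standard comparison
of the two extreme eigenvalues for GD \cite[Lemma~3.5]{BDDJ}. Our determinant argument develops
\cite[Lemma~2.9]{BDDJ}, where, for momentum and MUON, a solution is paired with its own time shift.
That shift is again a solution when the coefficients are constant, which they are not for Adam.
The evolution of such determinants is Abel's formula for difference equations
\cite[Section~2.2]{Elaydi}, and the contraction of area by the momentum method is known as
conformal symplecticity \cite[Corollary~4.1]{FSRV}. What we add is the reduction of the whole
theorem to \eqref{eq:type} and the use of the learning rate to produce the second solution.

\subsection{Structure of this article}

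Section~\ref{sec:proof} contains the entire proof. Subsection~\ref{sub:optimizers} defines the
optimizers and verifies their common inequality. Subsections~\ref{sub:upper} and~\ref{sub:lower}
derive the upper and the lower bound from it, and Subsection~\ref{sub:sharp} combines them.

\section{Optimal convergence rates of momentum type optimizers}\label{sec:proof}

We first place the five optimizers in one class and then determine the rate of the members of that
class.

\subsection{GD, momentum, RMSprop, Adam, and MUON optimizers}\label{sub:optimizers}

Superscripts $j$ denote coordinates. Given $\alpha\in[0,1)$, $\beta\in(0,1)$, and
$g_1,g_2,\ldots\in\R^\fD$, we abbreviate $\Phi_n(g)=\Phi_n(g_1,\dots,g_n)$ and put, with $0^0=1$,
\begin{equation}\label{eq:moments}
\bfm_n=(1-\alpha)\sum_{k=1}^n\alpha^{n-k}g_k
\qquad\text{and}\qquad
\bbV_n^j=(1-\beta)\sum_{k=1}^n\beta^{n-k}|g_k^j|^2 .
\end{equation}
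Thus $\bfm_0=0$ and $\bfm_n=\alpha\bfm_{n-1}+(1-\alpha)g_n$. The next definition collects
\cite[Definitions~2.1--2.4, 3.1, 3.2, and~4.1]{BDDJ}.

\begin{definition}[The five optimizers]\label{def:optimizers}
Let $\alpha,\beta\in(0,1)$ and $\varepsilon\in(0,\infty)$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item The GD optimizer is given by $\Phi_n(g)=g_n$.
\item The $\alpha$-momentum GD optimizer is given by $\Phi_n(g)=\bfm_n$.
\item The $\beta$-$\varepsilon$-RMSprop optimizer is given by
$\Phi_n^j(g)=\bigl[\varepsilon+(\bbV_n^j)^{1/2}\bigr]^{-1}g_n^j$.
\item The $\alpha$-$\beta$-$\varepsilon$-Adam optimizer is given by
$\Phi_n^j(g)=\bigl[\varepsilon+\bigl(\frac{\bbV_n^j}{1-\beta^n}\bigr)^{1/2}\bigr]^{-1}
\frac{\bfm_n^j}{1-\alpha^n}$.
\item Let $d,\fd\in\N^N$, $\fD=\sum_{i=1}^Nd_i\fd_i$, and identify $\R^\fD$ isometrically with
$\prod_{i=1}^N\R^{d_i\times\fd_i}$ by stacking columns. An $\alpha$-$d$-$\fd$-MUON type optimizer
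computes $\Phi_n(g)$ by applying $\NS=p_K\circ\dots\circ p_1\circ\nu$ to each of the $N$ blocks
of $\bfm_n$, where
\[
\nu(M)=\frac{M}{b_{0,0}\|M\|+b_{0,1}}
\qquad\text{and}\qquad
p_k(X)=\sum_{l=0}^\infty b_{k,l}(XX^\top)^lX .
\]
Here $K\in\N_0$, only finitely many of the real numbers $b_{k,l}$ are nonzero, and $b_{0,1}$ and
$b_{0,0},b_{1,0},\dots,b_{K,0}$ are positive.
\end{enumerate}
\end{definition}

The only feature of these optimizers that we need is the following.

\begin{definition}[Momentum type optimizer]\label{def:type}
Let $\alpha\in[0,1)$. An optimizer $\Phi$ on $\R^\fD$ is of \emph{$\alpha$-momentum type} if there
are $a,c\in(0,\infty)$ and $a_n\in[a,a+c\alpha^n]$, $n\in\N$, such that all $n\in\N$ and
$g_1,\dots,g_n\in\R^\fD$ satisfy
\begin{equation}\label{eq:type}
\|\Phi_n(g)-a_n\bfm_n\|\le c\,\|\bfm_n\|\max_{1\le k\le n}\|g_k\| .
\end{equation}
\end{definition}

For $\alpha=0$ we have $\bfm_n=g_n$ and $a_n=a$ in this definition.

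\begin{lemma}\label{lem:type}
The optimizers in items~(i) and~(iii) of Definition~\ref{def:optimizers} are of $0$-momentum type.
Those in items~(ii), (iv), and~(v) are of $\alpha$-momentum type.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:type}]
For GD and momentum take $a_n=a=1$. For the other cases let $G=\max_{k\le n}\|g_k\|$. The weights
in \eqref{eq:moments} add up to $1-\alpha^n$ and $1-\beta^n$, so $\|\bfm_n\|\le G$ and
$\bbV_n^j\le(1-\beta^n)G^2$.

Both RMSprop (with $\alpha=0$) and Adam therefore have the form
$\Phi_n^j(g)=(1-\alpha^n)^{-1}(\varepsilon+s_j)^{-1}\bfm_n^j$ with $s_j\in[0,G]$. For
$a=1/\varepsilon$ and $a_n=a/(1-\alpha^n)$ we get the required bounds
\[
0\le a_n-a\le\frac{a\,\alpha^n}{1-\alpha}
\qquad\text{and}\qquad
|\Phi_n^j(g)-a_n\bfm_n^j|
=\frac{s_j\,|\bfm_n^j|}{(1-\alpha^n)\,\varepsilon\,(\varepsilon+s_j)}
\le\frac{G\,|\bfm_n^j|}{(1-\alpha)\,\varepsilon^2}.
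\]

For MUON, $P=p_K\circ\dots\circ p_1$ is a polynomial map with $P(0)=0$ and linear part
$X\mapsto BX$, where $B=\prod_{k=1}^Kb_{k,0}>0$. (If $K=0$, then $P$ is the identity and $B=1$.)
By Taylor's theorem there is $c_1>0$ such that $\|P(X)-BX\|\le c_1\|X\|^2$ on the ball
$\|X\|\le1/b_{0,0}$, for each of the $N$ block sizes. The matrix $X=\nu(M)$ lies in this ball and
satisfies $\|X\|\le\|M\|/b_{0,1}$ and $\|X-M/b_{0,1}\|\le b_{0,0}\|M\|^2/b_{0,1}^2$. Hence
\[
\|\NS(M)-aM\|\le c\|M\|^2,
\qquad\text{where}\quad a=B/b_{0,1}\quad\text{and}\quad c=(c_1+Bb_{0,0})/b_{0,1}^2 .
\]
Summing over the blocks gives $\|\Phi_n(g)-a\bfm_n\|\le c\|\bfm_n\|^2\le c\|\bfm_n\|G$, which is
\eqref{eq:type} with $a_n=a$.
\end{proof}

From now on, $g_n=\nabla\cL(\Theta_{n-1})$ along every solution of \eqref{eq:run}. One momentum
step of size $h$ for the objective $\R\ni x\mapsto\lambda x^2/2$ acts on the pair (position,
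momentum) by the matrix
\begin{equation}\label{eq:T}
T(h,\lambda)=\begin{pmatrix}1&-h\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\(1-\alpha)\lambda&\alpha\end{pmatrix}.
\end{equation}
Its determinant is $\alpha$ and its trace is $1+\alpha-(1-\alpha)h\lambda$.

\subsection{Upper bounds on convergence rates of momentum type optimizers}\label{sub:upper}

\begin{prop}\label{prop:upper}
Let $\chi\in(1,\infty)$, and suppose that either
\begin{equation}\label{eq:cases}
\alpha=0\ \text{ and }\ \varrho=\tfrac{\chi-1}{\chi+1},
\qquad\text{or}\qquad
\sqrt\alpha=\varrho=\tfrac{\sqrt\chi-1}{\sqrt\chi+1}.
\end{equation}
Then every $\rho>\varrho$ is $\chi$-admissible for every optimizer $\Phi$ of $\alpha$-momentum
type.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $a,c,a_n$ be as in Definition~\ref{def:type}, let $r,\cL,\vartheta$ be as in
Definition~\ref{def:rate}, and let $H$ be the Hessian of $\cL$ at $\vartheta$. We may assume that
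$\vartheta=0$ and $\rho<1$. Fix $q\in(\varrho,\rho)$ and put
\[
h=\frac{2(1+\alpha)}{(1-\alpha)\,r(\chi+1)},\qquad\Gamma=\frac ha,\qquad\ell=r\chi+1 .
\]

\emph{Step 1: The linear part.} Define a linear map on $\R^\fD\times\R^\fD$ by
$A(x,m)=(x-hm',m')$, where $m'=\alpha m+(1-\alpha)Hx$. In an eigenbasis of $H$ it is a direct sum
of matrices $T(h,\lambda)$ with $\lambda\in[r,r\chi]$. The trace $\tau$ of such a matrix satisfies
\[
|\tau|=(1+\alpha)\Bigl|1-\frac{2\lambda}{r(\chi+1)}\Bigr|\le(1+\alpha)\frac{\chi-1}{\chi+1}.
\]
In the first case of \eqref{eq:cases} this says $|\tau|\le\varrho$, and the eigenvalues are $0$
and $\tau$. In the second case $1+\alpha=2(\chi+1)/(\sqrt\chi+1)^2$, so it says
$|\tau|\le2\sqrt\alpha$. The eigenvalues are then complex conjugates with product $\alpha$, so they
have modulus $\varrho$. In both cases $A/q$ has spectral radius less than $1$, and its powers are
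bounded. Thus $\|z\|_*=\sup_{k\in\N_0}q^{-k}\|A^kz\|$ is a norm, and there is $\kappa\ge1$ such
that, for all $z$,
\begin{equation}\label{eq:norm}
\|z\|\le\|z\|_*\le\kappa\|z\|\qquad\text{and}\qquad\|Az\|_*\le q\|z\|_* .
\end{equation}

\emph{Step 2: One step of the optimizer.} For a solution of \eqref{eq:run} let
$z_n=(\Theta_n,\bfm_n)$. Then $z_n=Az_{n-1}+(-he_n-f_n,\,e_n)$, where
$e_n=(1-\alpha)(g_n-H\Theta_{n-1})$ and
\[
f_n=\gamma_n\Phi_n(g)-h\bfm_n
=\gamma_n\bigl(\Phi_n(g)-a_n\bfm_n\bigr)+\gamma_n(a_n-a)\bfm_n+(\gamma_n-\Gamma)a\bfm_n .
\]
Given $\eta\in(0,1]$, choose $\sigma\in(0,\eta]$ such that $\|\nabla\cL(x)-Hx\|\le\eta\|x\|$
whenever $\|x\|\le\sigma$. Suppose that
\begin{equation}\label{eq:small}
|\gamma_n-\Gamma|\le\eta\qquad\text{and}\qquad\max_{0\le k<n}\|\Theta_k\|\le\sigma .
\end{equation}
Then $\|g_k\|\le\ell\|\Theta_{k-1}\|\le\ell\eta$ for $k\le n$, and
$\|\bfm_n\|\le\alpha\|\bfm_{n-1}\|+(1-\alpha)\ell\|\Theta_{n-1}\|\le\ell\|z_{n-1}\|$. The choice
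of $\sigma$ and Definition~\ref{def:type} now give
\[
\|e_n\|\le\eta\|z_{n-1}\|
\qquad\text{and}\qquad
\|f_n\|\le\bigl[(\Gamma+1)c(\ell\eta+\alpha^n)+a\eta\bigr]\ell\|z_{n-1}\| .
\]
Let $C=\kappa\bigl(1+h+(\Gamma+1)c\ell^2+a\ell\bigr)$, which does not depend on $\eta$. By
\eqref{eq:norm}, condition \eqref{eq:small} implies
\begin{equation}\label{eq:step}
\|z_n\|_*\le(q+C\eta+C\alpha^n)\|z_{n-1}\|_* .
\end{equation}

\emph{Step 3: Induction.} Fix $\eta$ with $q+C\eta\le\rho$, together with the corresponding
$\sigma$. Since $\sum_k\alpha^k<\infty$, we may set
\[
\fC=\kappa\prod_{k=1}^\infty\bigl(1+C\alpha^k/\rho\bigr)\in[1,\infty)
\qquad\text{and}\qquad
\delta=\sigma/\fC\le\sigma\le\eta .
\]
Let $\|\Theta_0\|<\delta$ and $|\gamma_k-\Gamma|<\delta$ for all $k$. The estimate in
\eqref{eq:decay} holds at time $0$. If it holds at all times $k<n$, then
$\|\Theta_k\|\le\fC\delta=\sigma$ for these $k$. So \eqref{eq:step} applies to the steps
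$1,\dots,n$, and $z_0=(\Theta_0,0)$ yields
\[
\|\Theta_n\|\le\|z_n\|_*\le\|z_0\|_*\prod_{k=1}^n(\rho+C\alpha^k)\le\fC\rho^n\|\Theta_0\| .
\qedhere
\]
\end{proof}

\subsection{Lower bounds on convergence rates of momentum type optimizers}\label{sub:lower}

\begin{prop}\label{prop:lower}
Let $\chi\in(1,\infty)$, $\alpha\in[0,1)$, and let $\rho$ be $\chi$-admissible for an optimizer
$\Phi$ of $\alpha$-momentum type on $\R^\fD$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item If $\alpha=0$ and $\fD\ge2$, then $\rho\ge\frac{\chi-1}{\chi+1}$.
\item If $\alpha>0$, then $\rho\ge\sqrt\alpha$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $a,a_n$ be as in Definition~\ref{def:type} and let
$H=\operatorname{diag}(1,\chi,\dots,\chi)$. Let $\fC,\Gamma,\delta$ be the constants that
Definition~\ref{def:rate} provides for $\cL(x)=\frac12x^\top Hx$, $\vartheta=0$, and $r=1$.

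\emph{Step 1: Linearization.} Fix a sequence $\gamma\colon\N\to[\Gamma,\Gamma+\delta)$ and a unit
vector $\bfe$ with $H\bfe=\lambda\bfe$. Define real numbers by $u_0=1$, $v_0=0$, and
\begin{equation}\label{eq:uv}
v_n=\alpha v_{n-1}+(1-\alpha)\lambda u_{n-1},\qquad u_n=u_{n-1}-\gamma_na_nv_n ,
\end{equation}
that is, $(u_n,v_n)^\top=T(\gamma_na_n,\lambda)(u_{n-1},v_{n-1})^\top$. Start \eqref{eq:run} at
$\Theta_0=t\bfe$. We claim that, for each fixed $n$,
\[
\Theta_n=tu_n\bfe+O(t^2)\qquad\text{and}\qquad\bfm_n=tv_n\bfe+O(t^2)\qquad\text{as }t\searrow0 .
\]
This is clear for $n=0$. If it holds up to time $n-1$, then
$g_k=H\Theta_{k-1}=t\lambda u_{k-1}\bfe+O(t^2)$ for $k\le n$, which gives the claim for $\bfm_n$.
Now \eqref{eq:type} shows that $\Phi_n(g)=a_n\bfm_n+O(t^2)$, which gives the claim for $\Theta_n$.

Dividing \eqref{eq:decay} by $t$ and letting $t\searrow0$, and then using \eqref{eq:uv}, we obtain
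for all $n\in\N$ that
\begin{equation}\label{eq:uvbound}
|u_n|\le\fC\rho^n
\qquad\text{and}\qquad
|v_n|=\frac{|u_{n-1}-u_n|}{\gamma_na_n}\le\frac{\fC(1+\rho^{-1})}{\Gamma a}\,\rho^n .
\end{equation}

\emph{Step 2: Item (i).} Take $\gamma\equiv\Gamma$. Since $\alpha=0$, we have
$u_n=(1-\Gamma a\lambda)^n$, so \eqref{eq:uvbound} forces $|1-\Gamma a\lambda|\le\rho$. As
$\fD\ge2$, this holds for $\lambda=1$ and for $\lambda=\chi$. Therefore
\[
\chi-1=\chi(1-\Gamma a)-(1-\Gamma a\chi)\le(\chi+1)\rho .
\]

\emph{Step 3: Item (ii).} Take $\lambda=1$. Let $(u,v)$ solve \eqref{eq:uv} for the learning rates
$(\Gamma,\Gamma,\Gamma,\dots)$, let $(\tilde u,\tilde v)$ solve it for
$(\Gamma+\delta/2,\Gamma,\Gamma,\dots)$, and put
\[
Z_n=\begin{pmatrix}u_n&\tilde u_n\\v_n&\tilde v_n\end{pmatrix}.
\]
We have $v_1=\tilde v_1=1-\alpha$ and $u_1-\tilde u_1=(1-\alpha)a_1\delta/2$, so $\det Z_1>0$. For
$n\ge2$ we have $Z_n=T(\Gamma a_n,1)Z_{n-1}$. Every matrix \eqref{eq:T} has determinant $\alpha$,
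and hence
\[
\det Z_n=\alpha^{n-1}\det Z_1 .
\]
On the other hand, \eqref{eq:uvbound} applies to both columns, so $\det Z_n=O(\rho^{2n})$ as
$n\to\infty$. Thus $\alpha\le\rho^2$.
\end{proof}

\subsection{Sharp convergence rates of GD, momentum, RMSprop, Adam, and MUON}\label{sub:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:type}, each of the five optimizers is of momentum type. Its momentum parameter
and its asserted rate $\varrho$ fall under the first case of \eqref{eq:cases} in items~(i)
and~(iii), and under the second case in items~(ii), (iv), and~(v). Every $\rho>\varrho$ is
$\chi$-admissible by Proposition~\ref{prop:upper}, and no $\rho\in(0,\varrho)$ is $\chi$-admissible
by Proposition~\ref{prop:lower}.
\end{proof}

The closing remark is not needed for Theorem~\ref{thm:main}. It shows that the determinant argument
does not depend on the availability of nonconstant learning rates.

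\begin{remark}[Constant learning rates]
Suppose that Definition~\ref{def:rate} only allows constant sequences
$\gamma\colon\N\to(\Gamma-\delta,\Gamma+\delta)$. Then only Step~3 in the proof of
Proposition~\ref{prop:lower} has to change, and the classical Christoffel--Darboux summation (cf.\
\cite[Section~3.2]{Szego}) replaces it. Let $(u,v)$ and $(\tilde u,\tilde v)$ solve \eqref{eq:uv}
with $\lambda=1$ and the constant learning rates $\Gamma$ and
$\tilde\Gamma\in(\Gamma,\Gamma+\delta)$. The numbers
$W_n=\tilde\Gamma u_n\tilde v_n-\Gamma\tilde u_nv_n$ satisfy $W_0=0$ and
$W_n=\alpha W_{n-1}+(1-\alpha)(\tilde\Gamma-\Gamma)u_{n-1}\tilde u_{n-1}$, so
\[
\alpha^{1-n}W_n=(1-\alpha)(\tilde\Gamma-\Gamma)\sum_{k=0}^{n-1}\alpha^{-k}u_k\tilde u_k .
\]
If $\rho^2<\alpha$, the left side tends to zero by \eqref{eq:uvbound}, and hence
$\sum_{k\ge0}\alpha^{-k}u_k\tilde u_k=0$. The terms of this series are continuous in
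$\tilde\Gamma$ and bounded in modulus by $\fC^2(\rho^2/\alpha)^k$. Letting
$\tilde\Gamma\searrow\Gamma$ gives $\sum_{k\ge0}\alpha^{-k}u_k^2=0$, which contradicts $u_0=1$.

The auxiliary results \cite[Lemmas~2.9 and~4.4]{BDDJ} provide a slow run for each single constant
learning rate. That refinement is not part of Theorem~\ref{thm:main}, and we do not reprove it.
\end{remark}

\subsubsection*{Use of large language models}

This article, including its proofs, was written by the large language model Claude.

\end{document}
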